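# A sharp comparison of the multi-block Data Augmentation and sandwich algorithms, with strict improvement in flat-prior robit regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pal, Khare and Hobert (2015) gave two recipes for adding a group-based extra step to the two-block Data Augmentation (DA) algorithm. They proved a weak operator norm inequality between lifted versions of the resulting chains. A comparison of the chains themselves, and conditions for strict improvement, were left open. Let $Q$ be the DA operator on mean-zero functions, and let $Q_1,Q_2$ be the two sandwich operators. For any number $k\ge2$ of blocks, we prove that $Q_2=Q$ and that $1-\|Q_1\|^2\ge\frac{k+1}{2k}(1-\|Q\|^2)$. The constant is optimal for every $k$, already among normal targets. Hence the conjectured inequality $\|Q_1\|\le\|Q\|$ fails in general.

For two blocks, we then give sufficient conditions, designed for targets with polynomial tails, under which $\|Q_1\|<1=\|Q\|$. We verify them for Bayesian robit regression with a flat prior, for all degrees of freedom and every dataset with a proper posterior. In this model the Albert–Chib DA chain is never geometrically ergodic, whereas the first sandwich chain always is.

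*Keywords and phrases:* Data Augmentation algorithm, sandwich algorithm, operator norm, geometric ergodicity, heavy tails, robit regression

## 1 Introduction

Let $f_X$ be an intractable density, where $X=(U,V)$, and let $Y$ be a latent variable for which the three full conditionals of $f_{U,V,Y}$ can be sampled. The two-block DA algorithm moves from $x=(u,v)$ to $(u',v')$ in three steps.

- Draw $y$ from $f_{Y|X}(\cdot\mid x)$.
- Draw $u'$ from $f_{U|V,Y}(\cdot\mid v,y)$.
- Draw $v'$ from $f_{V|U,Y}(\cdot\mid u',y)$.

A sandwich algorithm inserts a cheap move $y\mapsto gy$ after the first draw, where $g$ is a random element of a group. When $X$ is updated as a single block, this idea is well understood. It goes back to Liu and Wu (1999) and Meng and van Dyk (1999). Hobert and Marchev (2008) showed that the Haar PX-DA step cannot increase the operator norm. Khare and Hobert (2011) characterized strict improvement for trace-class chains.

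With two blocks, the chains are in general not reversible. Pal, Khare and Hobert (2015), henceforth PKH, constructed two valid extra steps in this setting, with Markov operators $Q_1$ and $Q_2$. Their comparison result (Lemma 4 of PKH) is $\|\bar Q_j\|\le\|\bar Q\|$, where a bar denotes a lifted chain on the space of $(U,V,Y)$. Their Remarks 3–5 raise two questions. *Does $\|Q_j\|\le\|Q\|$ hold for the original operators, as they conjecture for standard situations? Under what conditions is the improvement strict?*

The closest related work concerns blocked Gibbs samplers. Liu, Wong and Kong (1994) and Roberts and Sahu (1997) gave normal examples in which blocking worsens the convergence rate. Mak and Hobert (2026) proved that blocked and collapsed samplers nevertheless inherit a spectral gap from the full sampler. Their inheritance theorem is qualitative. Kwon, Jones and Qin (2026) gave quantitative comparisons of deterministic and random scans, which in one direction are quadratic in the gap. For the sandwich step, we obtain a linear comparison with the optimal constant.

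The main example in PKH is the robit sampler of Albert and Chib (1993) with a flat prior. For probit regression with a flat prior and a proper posterior, the DA and sandwich chains are both geometrically ergodic (Roy and Hobert, 2007). For robit regression, the convergence results of Roy (2012) and Mukherjee, Khare and Chakraborty (2023) concern single-block samplers with proper priors. We know of no earlier result that decides geometric ergodicity for the flat-prior robit chains.

The paper is organized as follows. In Section 2, we write the extra steps as projections and show that $Q_2=Q$ (Lemma 1). In Section 3, we prove the sharp comparison of $Q_1$ and $Q$ for $k\ge2$ blocks (Theorem 1). For $k=2$, we then bound both norms in terms of reversible chains (Lemma 2), and give four conditions that together imply $\|Q_1\|<1=\|Q\|$ (Theorem 2). In Section 4, we show that these conditions hold for every proper flat-prior robit posterior (Theorem 3). For that model, this proves the conjecture of PKH, and for $Q_1$ it makes both the conjectured inequality and their lifted inequality strict. The longer proofs are in the Supplement at the end of the paper.

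## 2 The extra step as a projection

Let $X=(X_1,\dots,X_k)$ with $k\ge2$, and put $U=X_1$ and $V=(X_2,\dots,X_k)$. The DA algorithm updates $Y,X_1,\dots,X_k$, in this order, from their full conditionals.

We work under the assumptions of PKH. All state spaces are locally compact separable metric spaces, and $f_{X,Y}$ is a density with respect to a product of $\sigma$-finite measures. A locally compact separable metric group $G$ acts topologically on the left of $\mathcal Y$. The reference measure on $\mathcal Y$ is relatively invariant with multiplier $\chi$. After drawing $y$, the two sandwich algorithms replace it by $gy$, where $g$ has density

$$f^1_{x,y}(g)\propto f_{V,Y}(v,gy)\chi(g)\qquad\text{or}\qquad f^2_{x,y}(g)\propto f_{X,Y}(x,gy)\chi(g)$$

with respect to left Haar measure. The normalizing constants are assumed positive and finite.

We work in the space $L^2_0(f_{X,Y})$ of square-integrable functions with mean zero, and use the following orthogonal projections.

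- $A$ projects onto functions of $x$, and $P_U$ onto functions of $u$.
- $P_j$ projects onto functions that do not depend on $x_j$.
- $\tilde P_1$ projects onto functions $H(v,y)$ that are *invariant*, meaning that $H(v,gy)=H(v,y)$ for all $g$.

The operators $Q,Q_1,Q_2$ act on $L_0^2(f_X)$, which is the range of $A$, and $Q=AP_1P_2\cdots P_k$.

Let $q$ be a density on $\mathcal Y$. Consider the move $y\mapsto gy$, where $g$ has density proportional to $q(gy)\chi(g)$. When the normalizing constant is positive and finite, this move is reversible with respect to $q$ (Hobert and Marchev, 2008, Section 4). Its operator $R$ fixes invariant functions. Moreover, $Rh$ is always invariant, since replacing $y$ by $g_0y$ multiplies the numerator and denominator of $Rh(y)$ by the same constant. Thus $R$ is the orthogonal projection onto invariant functions.

Apply this conditionally on $V$ and conditionally on $X$, and call the resulting operators $R_1$ and $R_2$. Then $Q_j=AR_jP_1\cdots P_k$ and $R_1P_1=\tilde P_1$. Functions of $x$ are fixed by $R_2$, so $R_2A=A$. Taking adjoints gives $AR_2=A$. We have proved the following.

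**Lemma 1.** *On $L_0^2(f_X)$, we have $Q_1=A\tilde P_1P_2\cdots P_k$ and $Q_2=Q$.*

**Remark 1.** The second recipe therefore leaves the DA chain on $\mathcal X$ unchanged. This accounts for its negligible effect in Table 1 of PKH. Acting on functions, the lifted operators are $\bar Q=P_1\cdots P_kA$ and $\bar Q_1=\tilde P_1\bar Q$. Hence $\|\bar Q_1\|\le\|\bar Q\|$, which is the inequality of PKH. In $Q_1$, the new projection sits in the interior of the product, and this argument does not apply.

## 3 Comparing the DA and sandwich operators

### 3.1 A sharp bound for every target

Fix $h\in L_0^2(f_X)$. Let $w=P_2\cdots P_kh$, and define

$$a=h-w,\qquad b=(I-P_1)w,\qquad d=(P_1-\tilde P_1)w,\qquad S=\|h\|^2-\|w\|^2 .$$

Since $d$ lies in the range of $P_1$, we have $\langle b,d\rangle=0$. Each projection lowers the squared norm of a vector by the squared length of its displacement. As is standard for products of projections (Halperin, 1962), we add these losses. The vector $a$ is a sum of $k-1$ displacements whose squared lengths add up to $S$, so

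$$\|a\|^2\le(k-1)S. \tag{1}$$

Write $a'=(I-A)a$ and $a''=Aa$, and similarly for $b$ and $d$. We have $P_1w=h-a-b$, $\tilde P_1w=h-a-b-d$ and $(I-A)h=0$. Therefore

$$\begin{aligned}
\mathcal D(h)&:=\|h\|^2-\|Qh\|^2=S+\|b\|^2+\|a'+b'\|^2,\\
\mathcal D_1(h)&:=\|h\|^2-\|Q_1h\|^2=S+\|b\|^2+\|d\|^2+\|a'+b'+d'\|^2.
\end{aligned}\tag{2}$$

Expanding the squares verifies the identity

$$\begin{aligned}
2k\,\mathcal D_1(h)-(k+1)\mathcal D(h)={}&\{(k-1)S-\|a'\|^2\}+4\langle b,d\rangle+\|a'+2d'\|^2\\
&+(k-1)\{\|a'+b'+2d'\|^2+\|b'\|^2\}\\
&+\|b''-2d''\|^2+(k-2)\{\|b''\|^2+2\|d''\|^2\}.
\end{aligned}$$

The first term on the right is nonnegative by (1), the second vanishes, and the others are nonnegative because $k\ge2$. This proves part (a) of the next theorem.

**Theorem 1.** *Let $k\ge2$.*

*(a) For every target and group action satisfying the assumptions of Section 2,*

$$I-Q_1^*Q_1\ \ge\ \frac{k+1}{2k}\,(I-Q^*Q)$$

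*as quadratic forms on $L_0^2(f_X)$. In particular, $1-\|Q_1\|^2\ge\frac{k+1}{2k}(1-\|Q\|^2)$.*

*(b) For every $c>\frac{k+1}{2k}$, there is a nondegenerate normal density $f_{X,Y}$ on $\mathbb R^k\times\mathbb R^2$, with $G=\mathbb R$ translating one coordinate of $Y$, such that $1-\|Q_1\|^2<c\,(1-\|Q\|^2)$.*

Part (b) is proved in Section S1.

**Remark 2.** Taking $k=2$ and $c=1$ in part (b) gives a normal target with $\|Q_1\|>\|Q\|$. So the conjecture of PKH needs assumptions on the target. By part (a), the possible loss is small: with two blocks, the extra step multiplies the relaxation time $(1-\|Q\|^2)^{-1}$ by at most $4/3$. For any $k$, the factor is less than $2$.

### 3.2 Reduction to single-block chains

From now on $k=2$, except in Section S1. On $L^2_0(f_U)$, define

$$K=P_UP_1P_U,\qquad K_1=P_U\tilde P_1P_U .$$

These are the single-block DA and Haar PX-DA operators for the target $f_U$, with latent variable $(V,Y)$. Both are positive and self-adjoint. We use them only in the analysis, so it does not matter whether they can be simulated.

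Let $\gamma\in[0,1]$ be an upper bound, valid for almost every $u$, on the maximal correlation between $V$ and $Y$ given $U=u$.

**Lemma 2.** *For $k=2$,*

$$\|K\|\le\|Q\|\le\|\bar Q\|\le\{\gamma^2+(1-\gamma^2)\|K\|\}^{1/2}.$$

*The same inequalities hold with $K_1,Q_1,\bar Q_1$ in place of $K,Q,\bar Q$.*

*Proof.* If $h$ depends only on $u$, then $P_2h=h$, so $\langle h,Qh\rangle=\langle h,Kh\rangle$. This gives the first inequality. The second follows from $Q=A\bar Q$.

For the third, write $h\in L_0^2(f_X)$ as $h_0+h_1$, where $h_0=P_Uh$. Then $\|P_2h_1\|\le\gamma\|h_1\|$ and $P_UP_2h_1=0$. Let $\phi$ be a unit vector in the range of $P_1$, and put $\rho=\|P_U\phi\|^2$. We have $\rho\le\|P_UP_1\|^2=\|K\|$, and

$$\begin{aligned}
\langle\phi,\bar Qh\rangle&=\langle P_U\phi,h_0\rangle+\langle\phi-P_U\phi,P_2h_1\rangle\\
&\le\sqrt\rho\,\|h_0\|+\gamma\sqrt{1-\rho}\,\|h_1\|\le\{\gamma^2+(1-\gamma^2)\rho\}^{1/2}\|h\|.
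\end{aligned}$$

Now take the supremum over $\phi$ and $h$. The argument is unchanged when $\tilde P_1$ replaces $P_1$. ∎

Lemma 2 is in the spirit of the spectral gap decompositions for hybrid Gibbs chains in Qin, Ju and Wang (2023) and Qin (2025).

### 3.3 Conditions for strict improvement

Let $\mathcal U=\mathbb R^p$ with Lebesgue measure, and let $\Pi$ be the distribution of $U$. Write $B(u,\ell)$ for the closed ball with center $u$ and radius $\ell$. Let $\mu_u$ be the conditional distribution of $(V,Y)$ given $U=u$, *restricted to the $\sigma$-algebra of invariant sets*.

The letters $c$ and $C$ denote positive finite constants that may change from line to line. We write $\asymp$ when the ratio of two quantities lies between two such constants. Consider the following conditions.

- **(A1)** One can take $\gamma<1$.
- **(A2)** For each $M>0$ there is $c_M>0$ such that the measure $\mu_u\wedge\mu_{u'}$ has mass at least $c_M$ whenever $|u-u'|\le M$ or $|u-2u'|\le M$.
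- **(A3)** There are $\epsilon,\ell_0>0$ such that $\Pi(aB(u,1))\le Ca^{-\epsilon}f_U(u)$ for all $a\ge1$ and $|u|\ge\ell_0$.
- **(A4)** There are $u_*\in\mathbb R^p$, $\alpha>p$ and $s\in(0,1)$ such that, uniformly over $\ell\ge1$ and $u\in B_\ell:=B(\ell u_*,\ell)$,
$$f_U(u)\asymp\ell^{-\alpha}\qquad\text{and}\qquad\int|u'-u|^sK(u,du')\le C.$$

Condition (A2) says that $V$ and the orbit of $Y$ cannot reliably distinguish $u$ from a nearby point, or from a point near $u/2$. Condition (A3) is a tail condition that allows different decay rates in different directions. Condition (A4) says that, in some region where the tail is polynomial, DA takes steps of bounded order.

To measure convergence of the DA chain in total variation, put

$$\Delta(t)=\int\|Q^t(x,\cdot)-f_X\|_{TV}\,f_X(x)\,\mu_{\mathcal X}(dx),$$

where $\mu_{\mathcal X}$ is the reference measure on $\mathcal X$.

**Theorem 2.** *Let $k=2$ and $\mathcal U=\mathbb R^p$.*

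*(a) Under (A1)–(A3), $\|Q_1\|\le\|\bar Q_1\|<1$.*

*(b) Under (A4), $\|\bar Q\|=1$. Moreover, $\|Q^t\|=1$ and $\Delta(t)\ge c\,t^{-(\alpha-p)/s}$ for all integers $t\ge1$.*

The proof is in Section S2.

**Remark 3.** The obstruction in part (b) is familiar for chains of random-walk type (Jarner and Tweedie, 2003) and for Gibbs samplers in heavy-tailed hierarchical models (Papaspiliopoulos and Roberts, 2008). Kamatani (2017) showed that Metropolis–Hastings proposals that move on a multiplicative scale can overcome it. Part (a) uses a random version of the path method of Diaconis and Stroock (1991).

## 4 Application to Bayesian robit regression

Let $r_1,\dots,r_n$ be independent binary responses with success probabilities $H_\nu(s_i^T\beta)$. Here $s_i,\beta\in\mathbb R^p$, and $H_\nu$ is the $t$ distribution function with $\nu>0$ degrees of freedom. Put $w_i=(2r_i-1)s_i$, and write $\theta_\pm=\max(\pm\theta,0)$. Under a flat prior, the posterior density, when proper, satisfies

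$$f_U(\beta)\propto\prod_{i=1}^nH_\nu(w_i^T\beta)\asymp\prod_{i=1}^n\{1+(w_i^T\beta)_-\}^{-\nu}. \tag{3}$$

We multiply the $i$th latent response of Albert and Chib (1993) by $2r_i-1$, which does not affect any of the chains. Given $\beta$, the latent pairs $(\Lambda_i,Z_i)$ are then independent with densities $q_{w_i^T\beta}$, where

$$q_\theta(\lambda,z)=\frac{c_\nu}{H_\nu(\theta)}\,\lambda^{(\nu-1)/2}\exp\Big\{-\frac\lambda2\big[\nu+(z-\theta)^2\big]\Big\},\qquad\lambda,z>0. \tag{4}$$

As in Section 4.1 of PKH, take $U=\beta$, $V=\Lambda$ and $Y=Z$, and let $G=\mathbb R_+$ act by scalar multiplication. The extra step $f^1$ is the single draw

$$g^2\sim\mathrm{Gamma}\Big(\frac n2,\ \frac12\min_{\beta}\sum_{i}\lambda_i(z_i-w_i^T\beta)^2\Big),$$

where the second parameter is the rate.

Propriety excludes any nonzero $\beta_0$ with $w_i^T\beta_0\ge0$ for all $i$, because (3) would be nondecreasing in the direction $\beta_0$. Hence the $w_i$ span $\mathbb R^p$, and the rate above is positive. All three algorithms are therefore well defined.

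Call a chain *geometrically ergodic* if there is $\rho<1$ such that, from $f_X$-almost every starting point, its total variation distance from $f_X$ after $t$ steps is $O(\rho^t)$.

**Theorem 3.** *Consider robit regression with a flat prior, any $\nu>0$, and any dataset for which the posterior is proper. Then (A1)–(A4) hold, and*

$$\|Q_1\|\le\|\bar Q_1\|<1=\|Q\|=\|Q_2\|=\|\bar Q\|.$$

*The sandwich chain $Q_1$ is geometrically ergodic. The DA chain is not, and $\Delta(t)\ge c\,t^{-C}$ for all $t\ge1$, with constants depending on $\nu$ and the data.*

The proof is in Section S3.

**Remark 4.** Theorem 3 covers the lupus data analyzed by PKH. In that example, an extra step that they report to cost 0.7% more time per iteration changes the convergence from subgeometric to geometric. The theorem also shows that no inequality in the opposite direction to Theorem 1(a) holds with a finite constant.

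**Remark 5.** Our bound on $\|Q_1\|$ depends on the data, and we do not study its behavior as $n$ or $p$ grows. We do not claim that the conditions of Theorem 2 are necessary. For the quantile regression example of PKH, Lemma 1 and Theorem 1(a) apply, but we have not determined whether $\|Q_1\|\le\|Q\|$.

## Supplement: proofs

### S1 Proof of Theorem 1(b)

Let $e,e',q_1,\dots,q_k$ be an orthonormal basis of $\mathbb R^{k+2}$. For $0<\theta\le\delta\le1$, put

$$v_1=e'+\delta(e+\delta q_1),\qquad v_2=e+\theta q_2,\qquad v_j=e+\delta q_j\quad(3\le j\le k).$$

Then $e,e',v_1,\dots,v_k$ is a basis. Define $(X,Y)$ by requiring that $\zeta=Y_1e'+Y_2e+\sum_jX_jv_j$ be standard normal. Let $G$ translate $Y_1$, with $\chi=1$.

Identify the linear function $\langle x,\zeta\rangle$ with the vector $x$. Conditional expectations of linear functions are linear. On vectors, $A$ projects onto $\{e,e'\}^\perp$, $P_j$ onto $v_j^\perp$, and $\tilde P_1$ onto $\{e',e+\delta q_1\}^\perp$.

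Two successive states of the stationary DA chain are jointly normal, and $\|Q\|$ is their maximal correlation. The maximal correlation between jointly normal vectors is attained by linear functions (Kolmogorov and Rozanov, 1960). Thus $1-\|Q\|^2$ is the minimum of $\mathcal D(x)$ over unit vectors $x\perp e,e'$.

*Lower bound for DA.* Use the notation of Section 3.1 with $h=x$. Since $x\perp e$ and $w\perp v_2$, we have $\langle a,e\rangle=\theta\langle w,q_2\rangle$. Since $b$ is parallel to $v_1$, we have $|\langle b,e\rangle|\le\delta|b|$. It follows that $|\langle a,e\rangle|\le\delta|b|+|a'+b'|$. By (1), (2) and the Cauchy–Schwarz inequality,

$$\mathcal D(x)\ge\theta^2\langle w,q_2\rangle^2\Big(\frac1{k-1}+\frac1{1+\delta^2}\Big).$$

Fix $\delta$. The projection matrices extend continuously to $\theta=0$. At $\theta=0$, we have $\mathcal D(x)=0$ exactly when $x$ is orthogonal to $e,e'$ and every $v_j$, that is, when $x=\pm q_2$. By compactness, the minimizers approach $\{\pm q_2\}$ as $\theta\to0$, and so do the corresponding vectors $w$. Hence

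$$\liminf_{\theta\to0}\frac{1-\|Q\|^2}{\theta^2}\ge\frac1{k-1}+\frac1{1+\delta^2}. \tag{5}$$

*Upper bound for the sandwich.* Let $t_1=1/2$, and let $t_j=(k+1-j)/(k-1)$ for $2\le j\le k+1$. Take

$$x=-q_2-\frac\theta\delta\sum_{1\le j\le k,\ j\ne2}t_jq_j .$$

Write $T_1=\tilde P_1$, and $T_j=P_j$ for $j\ge2$. By construction, $T_j$ fixes $x+t_j\theta e$, and $|T_je|\le\delta$. Downward induction on $j$ gives

$$T_j\cdots T_kx=x+t_j\theta e+O(\delta\theta),$$

with a constant depending only on $k$. Thus, up to errors $O(\delta\theta)$, each of $T_k,\dots,T_2$ causes a displacement of length $\theta/(k-1)$. Each of $T_1$ and $A$ then causes one of length $\theta/2$. Since $|x|\ge1$,

$$1-\|Q_1\|^2\le\mathcal D_1(x)=\theta^2\Big(\frac1{k-1}+\frac12+O(\delta)\Big). \tag{6}$$

Let $\theta\to0$ and then $\delta\to0$. By (5) and (6), the upper limit of $(1-\|Q_1\|^2)/(1-\|Q\|^2)$ is at most

$$\frac{1/(k-1)+1/2}{1/(k-1)+1}=\frac{k+1}{2k}.\qquad∎$$

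### S2 Proof of Theorem 2

*(a)* By (A1) and Lemma 2, it suffices to prove $\|K_1\|<1$. Let $h\in L^2_0(f_U)$, and let $H$ be an invariant version of $\tilde P_1h$. Define

$$e(u)=\Big\{\int(h(u)-H)^2\,d\mu_u\Big\}^{1/2},\qquad \mathcal E=\int e^2\,d\Pi=\|h\|^2-\langle h,K_1h\rangle .$$

Choose $\ell\ge2\ell_0+1$ with $\Pi(B(0,\ell))\ge1/2$, and put $M=2\ell$. There is a point $u_0\in B(0,\ell)$ with $e(u_0)^2\le2\mathcal E$. For any pair $u,u'$ as in (A2), the triangle inequality in $L^2(\mu_u\wedge\mu_{u'})$ gives

$$\sqrt{c_M}\,|h(u)-h(u')|\le e(u)+e(u'). \tag{7}$$

Let $U\sim\Pi$, and let $\xi$ be independent of $U$ and uniform on $B(0,1)$. Set $U_j=2^{-j}U+\xi$ for $j\ge0$.

If $|U|\le\ell$, then (7) applies directly to the pair $U,u_0$. Otherwise, let $\tau$ be the first $j$ with $|U_j|\le\ell$. It is finite because $\ell>1$. Since $U-U_0=U_j-2U_{j+1}=-\xi$, inequality (7) applies to each consecutive pair in the path

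$$U,\ U_0,\ U_1,\ \dots,\ U_\tau,\ u_0 .$$

The same relations show that $|U_j|\ge(\ell-1)/2\ge\ell_0$ for all $j\le\tau$. In both cases,

$$\sqrt{c_M}\,|h(U)-h(u_0)|\le e(U)+e(u_0)+2\sum_{j\ge0}e(U_j)\,1\{|U_j|\ge\ell_0\}.$$

The density of $U_j$ at $u$ is $\Pi(2^jB(u,1))/\mathrm{vol}\,B(0,1)$. By (A3), it is at most $C2^{-j\epsilon}f_U(u)$ when $|u|\ge\ell_0$. Since $h$ has mean zero, Minkowski's inequality yields

$$\|h\|\le\{E(h(U)-h(u_0))^2\}^{1/2}\le C\Big(1+\sum_{j\ge0}2^{-j\epsilon/2}\Big)\sqrt{\mathcal E}.$$

The constant does not depend on $h$. As $K_1$ is positive, $\|K_1\|<1$.

*(b)* Put $\pi_\ell=\Pi(B_\ell)\asymp\ell^{p-\alpha}$. For $u\in B_\ell$, Markov's inequality gives $K(u,B_\ell^c)\le C\,\mathrm{dist}(u,\partial B_\ell)^{-s}$. Since $s<1$ and $f_U$ is comparable to a constant on $B_\ell$,

$$\int_{B_\ell}K(u,B_\ell^c)\,\Pi(du)\le C\ell^{-s}\pi_\ell .$$

In the stationary two-block DA chain, two successive values of $U$ have joint distribution $\Pi(du)K(u,du')$. By a union bound over the time of exit, the probability that $U$ lies in $B_\ell$ at time $0$ but not at time $t$ is at most $Ct\ell^{-s}\pi_\ell$. Hence $h_\ell(u,v)=1_{B_\ell}(u)-\pi_\ell$ satisfies

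$$\langle h_\ell,Q^th_\ell\rangle\ge\pi_\ell\,(1-Ct\ell^{-s}-\pi_\ell),\qquad\|h_\ell\|^2\le\pi_\ell .$$

Letting $\ell\to\infty$ gives $\|Q^t\|=1$. Lemma 2 then gives $\|\bar Q\|=1$.

The inner product above equals the integral of $Q^t(x,B_\ell\times\mathcal V)-\pi_\ell$ over $B_\ell\times\mathcal V$ with respect to $f_X$. It is therefore at most $\Delta(t)$. Taking $\ell$ to be a sufficiently large constant multiple of $t^{1/s}$ gives $\Delta(t)\ge\pi_\ell/2\ge c\,t^{-(\alpha-p)/s}$. ∎

### S3 Proof of Theorem 3

Let $L=\max_i|w_i|$.

**Verification of (A1).** For independent pairs $(\Lambda_i,Z_i)$, the maximal correlation between the vectors $\Lambda$ and $Z$ is the largest of the maximal correlations within the pairs (Witsenhausen, 1975). It thus suffices to bound the maximal correlation under (4) away from one, uniformly in $\theta$. In this step, constants depend only on $\nu$.

Put $\sigma=1+\theta_-$. The sets

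$$D_j=\{z>0:\ 2^j\sigma\le1+|z-\theta|<2^{j+1}\sigma\},\qquad j\ge0,$$

partition $(0,\infty)$. The length of $D_j$ lies between $2^j\sigma$ and $2^{j+1}\sigma$. The marginal density of $Z$ is comparable to $\sigma^\nu(1+|z-\theta|)^{-\nu-1}$. Hence $\pi_j:=P(Z\in D_j)\asymp2^{-j\nu}$.

For a square-integrable $h(Z)$, define

$$H(\Lambda)=E\{h(Z)\mid\Lambda\},\qquad e(z)^2=E\{(h(z)-H(\Lambda))^2\mid Z=z\},\qquad e_j^2=E\{e(Z)^21_{D_j}(Z)\}.$$

Given $Z=z\in D_j$, the variable $4^j\sigma^2\Lambda$ has a gamma distribution with shape $(\nu+1)/2$ and rate $\asymp1$. Its density is therefore bounded below on $[1/4,2]$. Let $m_j$ be the Lebesgue average of $H$ over $4^{-j}\sigma^{-2}[1,2]$. By Jensen's inequality,

$$|h(z)-m_j|+|h(z)-m_{j+1}|\le Ce(z),\qquad z\in D_j .$$

In particular, $|m_{j+1}-m_j|\le C\pi_j^{-1/2}e_j$. Telescoping gives

$$\big[E\{(h(Z)-m_0)^21_{D_j}(Z)\}\big]^{1/2}\le C\sum_{l\le j}2^{-\nu(j-l)/2}e_l .$$

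Square and sum over $j$. Young's convolution inequality gives

$$\mathrm{Var}\,h(Z)\le C\sum_je_j^2=C\{\mathrm{Var}\,h(Z)-\mathrm{Var}\,H(\Lambda)\}.$$

Thus one can take $\gamma^2=1-1/C<1$.

**Verification of (A2).** Let $g\in\{1,2\}$ and $|\beta-g\beta'|\le M$. Fix $i$, and put $\theta=w_i^T\beta$, $\theta'=w_i^T\beta'$ and $\sigma=1+\theta_-$. Then $|\theta-g\theta'|\le LM$. Hence $H_\nu(\theta)\asymp H_\nu(\theta')\asymp\sigma^{-\nu}$, with constants depending only on $\nu$ and $LM$.

Given $\beta$, the pair $(\Lambda_i,Z_i)$ has density $q_\theta(\lambda,z)$. Given $\beta'$, the pair $(\Lambda_i,gZ_i)$ has density $g^{-1}q_{\theta'}(\lambda,z/g)$. On the rectangle

$$[\sigma^{-2},2\sigma^{-2}]\times(\theta_+,\theta_++\sigma],$$

we have $|z-\theta|\le2\sigma$ and $|z/g-\theta'|\le2\sigma+LM$. By (4), both densities are at least $c\,\sigma^\nu\sigma^{1-\nu}=c\sigma$ there. The rectangle has area $1/\sigma$.

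Taking products over $i$, the law of $(\Lambda,Z)$ given $\beta$ and the law of $(\Lambda,gZ)$ given $\beta'$ dominate a common measure of mass $c^n$. Their restrictions to invariant sets are $\mu_\beta$ and $\mu_{\beta'}$, which proves (A2).

**Verification of (A3).** We first show that propriety implies

$$\int|\beta|^\epsilon f_U(\beta)\,d\beta<\infty\quad\text{for some }\epsilon>0. \tag{8}$$

The argument is an elementary case of power counting (Weinberg, 1960). Since the $w_i$ span $\mathbb R^p$, the hyperplanes $w_i^T\beta=0$ with $w_i\ne0$ cut the space into finitely many pointed cones. Subdivide these into simplicial cones.

On one such cone, with generators $v_1,\dots,v_p$, write $\beta=\sum_j(x_j-1)v_j$ with all $x_j\ge1$. No function $w_i^T\beta$ changes sign on the cone. With $N_i=\{j:w_i^Tv_j<0\}$, it follows that

$$1+(w_i^T\beta)_-\asymp\max_{j\in N_i}x_j,$$

where an empty maximum is $1$. Split the cone according to the order of the $x_j$. On one piece, relabel so that $x_1\ge\dots\ge x_p\ge1$. By (3), $f_U\asymp\prod_jx_j^{-\nu n_j}$ on this piece, where $n_j$ is the number of nonempty $N_i$ with least element $j$.

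Substitute $x_j=\exp(y_j+\dots+y_p)$. The posterior mass of the piece is comparable to

$$\prod_{l=1}^p\int_0^\infty\exp\Big\{y_l\sum_{j\le l}(1-\nu n_j)\Big\}\,dy_l .$$

Propriety forces the coefficient of each $y_l$ to be strictly negative. Since $|\beta|\le Cx_1$, inserting $|\beta|^\epsilon$ raises each coefficient by at most $\epsilon$. There are finitely many pieces, so (8) holds for small $\epsilon$.

Next, for each partition of $\{1,\dots,n\}$ into possibly empty sets $I,J,N$, let $\mathcal P$ be the polyhedron defined by

$$w_i^T\beta\le-(L+1)\ \ (i\in I),\qquad|w_i^T\beta|\le L+1\ \ (i\in J),\qquad w_i^T\beta\ge L+1\ \ (i\in N).$$

These finitely many polyhedra cover $\mathbb R^p$, so it suffices to prove (A3) on each of them.

Let $\beta\in\mathcal P$, $|\xi|\le1$ and $a\ge1$. The quantity $1+a\{w_i^T(\beta+\xi)\}_-$ is comparable to $a|w_i^T\beta|$ for $i\in I$, and equals $1$ for $i\in N$. Also $f_U(\beta)\asymp\prod_{i\in I}|w_i^T\beta|^{-\nu}$. Therefore

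$$\frac{\Pi(aB(\beta,1))}{f_U(\beta)}\asymp a^{p-\nu|I|}\int_{|\xi|\le1}\prod_{i\in J}\big[1+a\{w_i^T(\beta+\xi)\}_-\big]^{-\nu}d\xi . \tag{9}$$

The right side depends on $\beta$ only through $(w_i^T\beta)_{i\in J}$. We use this to replace $\beta$ by a point in a fixed annulus.

By the Minkowski–Weyl theorem, a nonempty $\mathcal P$ is the sum of a polytope and its recession cone. Suppose the polytope lies in $B(0,b)$. If $|\beta|\ge b+1$, then $\beta=\beta_0+v$, where $\beta_0$ is in the polytope and $v\ne0$ is in the recession cone. Necessarily $w_i^Tv=0$ for $i\in J$. The point

$$\tilde\beta=\beta_0+(b+2)v/|v|$$

lies in $\mathcal P$, satisfies $2\le|\tilde\beta|\le2b+2$, and gives the same right side in (9) as $\beta$. The density $f_U$ is bounded below on compact sets. By (8) and Markov's inequality,

$$\frac{\Pi(aB(\beta,1))}{f_U(\beta)}\le C\,\frac{\Pi(aB(\tilde\beta,1))}{f_U(\tilde\beta)}\le C\,\Pi\{u:|u|\ge a\}\le Ca^{-\epsilon}.$$

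This proves (A3).

**Verification of (A4).** Relabel so that $w_1,\dots,w_p$ are linearly independent. Choose $\beta_*$ with $w_i^T\beta_*>0$ for $i\le p$, and $w_i^T\beta_*\ne0$ whenever $w_i\ne0$. Rescale it so that $|w_i^T\beta_*|\ge2|w_i|$ for all $i$. In particular, $|\beta_*|\ge2$.

On $B_\ell=B(\ell\beta_*,\ell)$, each $w_i^T\beta$ with $w_i\ne0$ has the sign of $w_i^T\beta_*$ and magnitude $\asymp\ell$. By (3), $f_U\asymp\ell^{-\alpha}$ there, where $\alpha=\nu\,\#\{i:w_i^T\beta_*<0\}$. Since $B_\ell\subset\{|\beta|\ge\ell\}$, we have $\Pi(B_\ell)\to0$. This forces $\alpha>p$.

Fix $\beta\in B_\ell$. To generate $\beta'\sim K(\beta,\cdot)$, first draw $(\Lambda,Z)$ from (4). Then draw $\beta'$ from the normal distribution centered at the weighted least squares estimate, with precision matrix $\sum_i\Lambda_iw_iw_i^T$. Put $T=\sum_i\Lambda_i\{w_i^T(\beta'-\beta)\}^2$. Weighted least squares is an orthogonal projection in the weighted norm, so

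$$E(T\mid\Lambda,Z)\le p+\sum_i\Lambda_i(Z_i-w_i^T\beta)^2 .$$

Since $E(\Lambda_i\mid Z_i)=(\nu+1)/\{\nu+(Z_i-w_i^T\beta)^2\}$, we get $ET\le p+n(\nu+1)$.

The density (4) arises from a distribution whose $\lambda$-marginal is $\mathrm{Gamma}(\nu/2,\nu/2)$, by conditioning on an event of probability $H_\nu(\theta)$. For $i\le p$, this probability is at least $1/2$. With $s=\min(1/2,\nu/4)$, it follows that $E\Lambda_i^{-s}\le C$ for $i\le p$. Finally, $|\beta'-\beta|^2\le CT\max_{i\le p}\Lambda_i^{-1}$. The Cauchy–Schwarz inequality gives

$$E|\beta'-\beta|^s\le C\,(ET^s)^{1/2}\Big(\sum_{i\le p}E\Lambda_i^{-s}\Big)^{1/2}\le C,$$

which proves (A4).

**Conclusion.** The statements about norms and about $\Delta(t)$ follow from Lemma 1 and Theorem 2. The DA and sandwich chains have strictly positive transition densities, so they are irreducible and aperiodic. For such chains we use two known results, neither of which requires reversibility.

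- If the operator norm on $L_0^2$ is less than one, the chain is geometrically ergodic (Kontoyiannis and Meyn, 2012).
- If the chain is geometrically ergodic, the stationary average of its total variation distance decays exponentially (Nummelin and Tuominen, 1982; see also Bradley, 2005, Theorem 3.7).

The first result applies to $Q_1$. The second, together with the polynomial lower bound on $\Delta(t)$, shows that the DA chain is not geometrically ergodic. ∎
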